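# Random Dot Product Graph Dynamics over Long Horizons: Sharp Thresholds and Computational Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many temporal networks are long, sparse lists of time-stamped contacts. We ask how many contacts are needed to learn the differential equation that moves the latent positions of a Random Dot Product Graph (RDPG) over a horizon $T$. For every stationary flow, the number of contacts per node needed to recover the edge probabilities is governed by the entropy of its orbits. For a nonparametric class of integrable flows we find the exact detection and recovery thresholds, both of order $\log T$. Below the first, the record is indistinguishable from Erdős–Rényi noise. Above the second, the probabilities and any horizontal vector field generating them can be learned without anchors. Under an explicit condition the two thresholds coincide. Efficient recovery needs far more data. Low-degree polynomials can require $T^{1-o(1)}$ contacts per node, about as many as a smoother that ignores the equation. Over exponentially long horizons, and assuming Learning With Errors is hard, no polynomial-time algorithm can even detect that the nodes move. The gap between identifiability and practical recovery therefore has a computational cause, present even in well-conditioned planar examples.

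## 1 Introduction

Records of animal encounters, messages or trades often cover a long period while containing few events per individual. A node may change state many times between two of its contacts. Dalla Riva (2026) proposed explaining network change by a differential equation on the latent positions of an RDPG (Young and Scheinerman, 2007). That paper shows that suitable structure removes the rotational gauge in principle. It leaves open whether this identifiability can be turned into practical recovery, and what happens in sparse networks. We approach both problems through one question: **how many contacts does it take to learn the equation, and how many does it take to learn it efficiently?**

We observe $n$ nodes, moving at bounded speed, for a time $T$. Each node has about $D$ contacts in the entire record. We give **three answers**.

1. **Entropy sets the sample size** (Section 3). Recovery requires $D$ to be at least the logarithm of the number of distinguishable orbits, and a large multiple of this suffices. An ergodic flow can be recovered at every positive contact rate exactly when its Kolmogorov–Sinai entropy is zero.

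2. **The thresholds are sharp** (Section 5). For centred twist flows, detection begins at $D=\delta_-\log T$ and recovery at $D=\delta_+\log T$, with explicit constants. This holds whatever the relative growth of $n$ and $T$.

3. **Computation is a separate obstruction** (Section 6). Until $D$ approaches $\min(T,\sqrt n)$, low-degree polynomials cannot separate two such flows with the same covariance function. Over exponentially long horizons, detecting motion in any twist flow is as hard as Learning With Errors (LWE).

For example, Section 4 gives two different horizontal vector fields on a planar annulus. Take $n=T^2$. Below about $15.2\log T$ contacts per node, no procedure can tell them apart. Above this number, either can be learned with no knowledge of its form. Yet for any fixed $\eta\in(0,1)$, polynomials of degree $T^{\eta/4}$ cannot separate them with $T^{1-\eta}$ contacts per node. Smoothing succeeds once $D\gg T\log T$.

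Existing guarantees for evolving latent structure use smoothness in time (Pensky and Zhang, 2019; Keriven and Vaiter, 2022; Loyal, 2025). They pool contacts while the positions barely move, which in our units requires $D$ of order at least $T$. Ghasemian et al. (2016) derive a detectability threshold for Markov community labels, whose entropy grows linearly in time. The closest result on deterministic dynamics is due to McGoff and Nobel (2020), who show that zero-entropy families can be fitted consistently to a signal in additive noise. Corollary 1 is a network counterpart. To our knowledge, neither a sharp threshold nor a computational lower bound was known for learning a latent differential equation from a network.

Our main contributions are Theorems 2–4. The truncated moment argument for Theorem 2 follows the tradition of work on block models with many groups (Banks et al., 2016) and all-or-nothing transitions (Reeves et al., 2019; Niles-Weed and Zadik, 2020). Theorem 3 adapts the methods of Schramm and Wein (2022) and Rush et al. (2023) to point processes. Theorem 4 uses the exchange of dimension for modulus of Brakerski et al. (2013).

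**Paper outline.** Section 2 defines the model. Section 3 treats general flows, and Section 4 introduces twist flows. Section 5 proves the sharp thresholds and Section 6 the computational bounds. Section 7 discusses limitations.

**Notation.** For functions on $[0,T]$, $\langle v,w\rangle=T^{-1}\int_0^T v^\top w\,dt$, with norm $\|\cdot\|$. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_F$ for the Frobenius norm. "With high probability" (whp) means with probability tending to one. Constants $C$ may depend on the flow, and on $\delta$ in Section 5, but not on $n,T,D,\epsilon$. Constants $C_\epsilon,c_\epsilon>0$ may also depend on $\epsilon\in(0,1)$.

**Standing assumptions.**

- **(S1)** The field $f:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and $|f|\le L$.
- **(S2)** Its flow preserves a probability measure $\mu$ supported in $\{|y|\le r\}$, $r<1$, with mean zero and covariance $G\succ0$.
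- **(S3)** The trajectories solve $\dot y_i=f(y_i)$, with the $y_i(0)$ drawn independently from $\mu$.
- **(S4)** The flow is fixed and $n,T\ge2$. In limits, $n,T\to\infty$, with no relation between them unless stated.

| Result | Status | Scope |
|---|---|---|
| Theorem 1 | Proved | Every flow satisfying (S1)–(S3) |
| Theorem 2 | Proved | Centred twist flows, all estimators |
| Theorem 3 | Proved | Flows satisfying (3), low-degree polynomials |
| Theorem 4 | Conditional on LWE | Computable twist flows, all polynomial-time algorithms |

## 2 Random Dot Product Graphs in continuous time

### 2.1 Contacts and likelihoods

Give node $i$ the latent position $x_i=(1,y_i)/\sqrt2$, and put $u_{ij}(t)=y_i(t)^\top y_j(t)$. Every $\Delta t$ units of time, draw an RDPG with edge probabilities $\rho\,x_i^\top x_j$, where $\rho=2D\Delta t/(nT)$. We work with the limit $\Delta t\to0$. Given the trajectories, the **record** $N$ is then a Poisson process on $\mathcal X=\binom{[n]}2\times[0,T]$ with intensity
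$$(1+u)\,d\nu,\qquad \nu=\frac{D}{nT}\,(\text{counting}\otimes\text{Lebesgue}).$$
Let $\mathbb P$ be its unconditional law. Let $\mathbb P_0$ be the Erdős–Rényi law obtained when $u=0$. Thinning reduces $D$, so a statistical task possible at one value of $D$ is possible at every larger value.

For paths $w=(w_1,\dots,w_n)$ in the ball of radius $r$, write $u^w_{ij}=w_i^\top w_j$. For $S\subseteq[n]$, let $\mathcal X_S$ be the part of $\mathcal X$ with both nodes in $S$, and define
$$\mathcal L_S(w)=\exp\Big(\int_{\mathcal X_S}\log(1+u^w)\,dN-\int_{\mathcal X_S}u^w\,d\nu\Big).$$
Then $\mathcal L=\mathcal L_{[n]}$ is the likelihood ratio against $\mathbb P_0$.

We repeatedly use the Poisson formula
$$\mathbb E\big[e^{\int\varphi\,dN}\mid y\big]=\exp\int(e^\varphi-1)(1+u)\,d\nu.\tag{1}$$
Put $d\tilde N=dN-(1+u)\,d\nu$. For $|\varphi|\le1$ and $|s|\le1$, formula (1) gives $\mathbb E[e^{s\int\varphi\,d\tilde N}\mid y]\le e^{s^2nD}$. Hence, for $K$ such functions, possibly depending on $y$,
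$$\mathbb E\max_\varphi\Big|\int\varphi\,d\tilde N\Big|\le2\sqrt{nD\log(2K)}\qquad\text{if }\log(2K)\le nD.\tag{2}$$

### 2.2 From probabilities to equations

Our loss is gauge invariant:
$$\operatorname{err}(\hat u,u)=\binom n2^{-1}\sum_{i<j}\|\hat u_{ij}-u_{ij}\|^2.$$

**Definition 1 (Recovery and Horizontality).** The flow is *recoverable* if some estimator with values in $[-1,1]$ has $\mathbb E\operatorname{err}(\hat u,u)\to0$. The field is *horizontal* if $\int y f(y)^\top d\mu$ is symmetric.

Horizontality is the population form of the gauge condition of Dalla Riva (2026). Under it, recovery yields the equation up to one constant orthogonal matrix.

**Proposition 1 (Recovery of the Vector Field).** *Let $f$ be horizontal, and suppose $\mathbb E\operatorname{err}(\hat u,u)\le\eta$ with $1/n\le\eta\le1$. From $\hat u,\eta,L$ one can compute in polynomial time a field $\hat f$ with*
$$\mathbb E\min_{Q\in O(d)}\int|Q\hat f(Q^\top y)-f(y)|^2\,d\mu\le C\sqrt\eta+o(1).$$

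**Proposition 2 (The Smoothing Baseline).** *If $D/(T\log n)\to\infty$, the flow is recoverable in time polynomial in $n,T,D$, using only that the trajectories are Lipschitz.*

Both follow from standard perturbation arguments, given in Appendix A.

## 3 The Entropy Obstruction

**Definition 2 (Orbit Entropy).** Let $H_T(\epsilon)$ be the logarithm of the least number of closed $\|\cdot\|$-balls of radius $\epsilon$, centred at trajectories in $\operatorname{supp}\mu$, whose union contains $y_1$ with probability at least $1-\epsilon$.

This is a version of the measure complexity studied by Katok (1980) and Huang et al. (2019).

**Theorem 1 (Entropy Law).**

1. *Let $H\ge\max\{1,H_T(\epsilon)\}$. An estimator that knows the flow achieves $\mathbb E\operatorname{err}\le C\epsilon+C\sqrt{H/D}$. One that knows only $L,r,\epsilon,H$ achieves this with $H$ replaced by $H+C_\epsilon Te^H/n$.*
2. *If $n\ge C\epsilon^{-3}$ and some estimator has $\mathbb E\operatorname{err}\le\epsilon^3/C$, then $D\ge H_T(\epsilon)-\log4$.*

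*Proof.* (1) Over $K$ candidates $v=u^w$, minimize
$$\int v^2d\nu-2\int v\,(dN-d\nu)=\int(v-u)^2d\nu-\int u^2d\nu-2\int v\,d\tilde N.$$
By (2), the risk exceeds the expected best approximation error by at most $C\sqrt{\log(2K)/(nD)}$. When (2) does not apply, this bound is trivial.

If the flow is known, let each $w_i$ range over the centres in Definition 2. Then $\log K\le nH$. The approximation error is at most $C\epsilon$, since $\|u^w_{ij}-u_{ij}\|\le\|w_i-y_i\|+\|w_j-y_j\|$. If the flow is unknown, also optimize over the choice of $\lfloor e^H\rfloor$ centres from a uniform $\epsilon$-net of all $L$-Lipschitz paths in the ball. This net has logarithmic size at most $C_\epsilon T$.

(2) Relabel so that node 1 has the least expected row error, and set
$$\hat y(t)=G^{-1}\frac1{n-1}\sum_{j>1}\hat u_{1j}(t)\,y_j(t).$$
Then $\mathbb E\|\hat y-y_1\|^2\le C(\mathbb E\operatorname{err}+1/n)\le\epsilon^3/8$. Call a trajectory $z$ good if, given $y_1=z$, we have $\|\hat y-z\|\le\epsilon/2$ with probability at least $1/2$. By Markov's inequality, $y_1$ is good with probability at least $1-\epsilon$.

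Let $\pi$ be the law of $\hat y$ when $y_1$ is replaced by zero. The likelihood ratio of $y_1=z$ against $y_1=0$ has second moment at most $e^D$, by (1). Cauchy–Schwarz shows that $\pi$ gives mass at least $e^{-D}/4$ to the $\epsilon/2$-ball around each good $z$. A maximal set of good trajectories at mutual distances above $\epsilon$ therefore has at most $4e^D$ elements. Its $\epsilon$-balls cover all good trajectories. ∎

**Corollary 1 (Contact Rate and Kolmogorov–Sinai Entropy).** *Let $\mu$ be ergodic with entropy $h$ per unit time, and let $D=cT$ with $c>0$ fixed. Recovery requires $c\ge h$. Conversely, for each $\eta>0$, limiting risk at most $\eta+C\sqrt{h/c}$ is attainable. Thus the flow is recoverable for every $c>0$ if and only if $h=0$.*

*Proof.* Consider an ergodic homeomorphism of a compact metric space, and define covering numbers as above using the mean distance over $m$ iterates. Their upper and lower exponential growth rates both tend to the entropy as $\epsilon\to0$ (Huang et al., 2019, Theorem 2.4). Apply this to an ergodic time-$\tau$ map on $\operatorname{supp}\mu$. All but countably many $\tau$ qualify, and the entropy is $\tau h$. By Grönwall's inequality, the mean distance $\bar d$ satisfies $\bar d/C\le\|\cdot\|\le C\bar d^{1/2}$. So the upper and lower limits of $H_T(\epsilon)/T$ both increase to $h$ as $\epsilon\to0$.

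Theorem 1(2) now gives $c\ge h$. For the converse, choose $T_0$ such that $\max\{1,H_{T'}(\epsilon)\}\le(h+\epsilon)T'$ for all $T'\ge T_0$. Cut the record into blocks with lengths in $[T_0,2T_0]$ and apply Theorem 1(1) to each. The term paying for an unknown flow vanishes as $n\to\infty$. ∎

## 4 Twist dynamics on RDPGs

Positive entropy forces $D$ to grow linearly in $T$. We now turn to integrable flows, where knowledge of the dynamics can save much more.

**Definition 3 (Twist Flow).** A *twist flow* with $p$ frequencies has trajectories distributed as
$$y(t)=\gamma_a(\phi+\omega(a)t),\qquad(a,\phi)\text{ uniform on }[0,1]^p\times(\mathbb R/2\pi\mathbb Z)^p.$$
Here $(a,\phi)\mapsto\gamma_a(\phi)$ and $\omega$ are $L$-Lipschitz, and $|\omega|\le L$. The cube is a finite union of closed boxes with disjoint interiors, on each of which $\omega$ is a $C^2$ diffeomorphism onto its image. Write $\bar\gamma_a$ for the average of $\gamma_a$ over $\phi$.

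These are action-angle coordinates with a nondegenerate frequency map. All such paths are covered uniformly by $C_\epsilon T^p$ balls of radius $\epsilon$ that depend only on $L,r,p$ and $d$. The proof of Theorem 1(1) therefore recovers an unknown twist flow whenever $D/\log T\to\infty$.

Let $\chi(u)=(1+u)\log(1+u)-u$, so that $0\le\chi(u)\le u^2$. The **information per contact** between two orbits is
$$\iota(a,a')=\mathbb E_{\phi,\phi'}\,\chi\big(\gamma_a(\phi)^\top\gamma_{a'}(\phi')\big).$$
We call a twist flow **centred** if $p=1$, $\bar\gamma_a=0$ for all $a$, and $\iota>0$ everywhere. Aggregating such a network over time removes its signal in the limit.

**Lemma 1 (Spectral Bound).** *Let $w(t)=\gamma(\phi+\omega t)$. Suppose $\gamma$ is a random $L$-Lipschitz loop of mean zero, $\omega$ has a bounded density, and $\phi$ is uniform and independent of $(\gamma,\omega)$. Then, for every $v$,*
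$$\mathbb E\langle w,v\rangle^2\le\lambda\|v\|^2,\qquad\lambda=C/T.\tag{3}$$
*In particular, centred twist flows satisfy (3).*

*Proof.* Put $\hat v(s)=T^{-1}\int_0^Tv(t)e^{ist}dt$, so that $\int|\hat v|^2=2\pi\|v\|^2/T$. The $m$th Fourier coefficient of $\gamma$ has norm at most $L/|m|$. Parseval's identity in $\phi$ gives
$$\mathbb E\langle w,v\rangle^2\le\sum_{m\ne0}\frac{L^2}{m^2}\,\mathbb E|\hat v(m\omega)|^2\le\frac CT\sum_{m\neq0}|m|^{-3}\,\|v\|^2.\qquad∎$$

**Example: differential rotation.** This is an autonomous member of the differential rotation family of Dalla Riva (2026). Let $\mu$ be uniform on the planar annulus $3/5\le|y|^2\le4/5$, with $a=5|y|^2-3$. Let $J$ be rotation by $\pi/2$, put $s(y)=(25|y|^4-9)/7$, and define on the annulus
$$f_1(y)=\big(s-\tfrac12\big)Jy,\qquad f_2(y)=\big(|2s-1|-\tfrac12\big)Jy.$$
Extend both to bounded Lipschitz fields. They are centred twist flows. Orthogonal conjugation only changes the sign of the angular velocity $\omega$, so they are inequivalent.

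Under the probability measure proportional to $|y|^2d\mu$, the variable $s$ is uniform on $[0,1]$. Both angular velocities are then uniform on $[-\frac12,\frac12]$. Hence both fields are horizontal, and they share the covariance function
$$\mathbb E\,y(t)y(0)^\top=\tfrac12\,\mathbb E\big[|y|^2e^{t\omega J}\big].$$
For orbits whose radii have product $\theta\in[3/5,4/5]$,
$$\iota=1-\sqrt{1-\theta^2}+\log\frac{1+\sqrt{1-\theta^2}}2\in[0.094,\,0.177].$$
Its average over pairs of orbits is approximately $0.132$.

## 5 Information-theoretic limits

### 5.1 The two thresholds

For a Borel set $E\subseteq[0,1]$ of measure $|E|$, put $I(E)=\iint_{E\times E}\iota$, and let $I=I([0,1])$. Define
$$\delta_-=\inf_{|E|>0}\frac{2|E|}{I(E)},\qquad\delta_+=\sup_{|E|<1}\frac{2(1-|E|)}{I-I(E)}.$$
Since $\iota$ is continuous and positive, $0<\delta_-\le2/I\le\delta_+<\infty$.

**Theorem 2 (Sharp Detection and Recovery Thresholds).** *Consider a centred twist flow with $D=\delta\log T$, where $\delta>0$ is fixed.*

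1. *The total variation distance between $\mathbb P$ and $\mathbb P_0$ tends to $0$ if $\delta<\delta_-$, and to $1$ if $\delta>\delta_-$.*
2. *If $\delta<\delta_+$, the flow is not recoverable, even when $f$ and $\mu$ are known. If $\delta>\delta_+$, it is recoverable: for each $\epsilon$, an estimator using only $L,r,\epsilon$ has $\operatorname{err}\le C\epsilon$ whp.*
3. *If $\max\iota\le2\min\iota$, then $\delta_-=\delta_+=2/I$.*

The thresholds do not depend on $\omega$. Below $\delta_-$, any two frequency profiles on the same orbits are therefore indistinguishable. Above $\delta_+$, Proposition 1 learns a horizontal field. In the example, part 3 applies and $2/I\approx15.2$.

The proof compares information with cost. Put
$$\Lambda=n\log T,\qquad F(E)=\frac\delta2 I(E)-|E|.$$
Guessing the frequencies of the nodes with $a_i\in E$ costs about $\Lambda|E|$ nats. Their mutual contacts supply about $\Lambda\delta I(E)/2$. We must show that no other way of correlating with the truth does better.

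### 5.2 Three likelihood estimates

For $S\subseteq[n]$, let $E_S$ be the union of the intervals $((j-1)/n,j/n]$, where $j$ runs over the ranks of the $a_i$, $i\in S$, among $a_1,\dots,a_n$. Thus $|E_S|=|S|/n$.

**Lemma 2 (Likelihood of the Truth).** *Uniformly in $S$,*
$$\log\big(T^{-|S|}\mathcal L_S(y)\big)=\Lambda F(E_S)+o_p(\Lambda).$$

*Proof.* We have
$$\log\mathcal L_S(y)=\int_{\mathcal X_S}\log(1+u)\,d\tilde N+\int_{\mathcal X_S}\chi(u)\,d\nu.$$
By (2), the first term is $O_p(n\sqrt D)=o_p(\Lambda)$ uniformly over the $2^n$ sets. Two nodes almost surely have rationally independent frequencies. By equidistribution on the torus, the time average of $\chi(u_{ij})$ tends to $\iota(a_i,a_j)$ almost surely, hence in $L^1$. So the second term is uniformly
$$\frac Dn\sum_{i<j\in S}\iota(a_i,a_j)+o_p(nD).$$
The order statistics of the $a_i$ are uniformly within $o_p(1)$ of $j/n$, and $\iota$ is uniformly continuous. The last display thus equals $nD\,I(E_S)/2+o_p(nD)$. ∎

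With high probability $N(\mathcal X)\le2nD$. On this event, for all $S$ and $w$,
$$\max_{i\in S}\|w_i-y_i\|_\infty\le\epsilon\quad\Longrightarrow\quad|\log\mathcal L_S(w)-\log\mathcal L_S(y)|\le C\epsilon\Lambda.\tag{4}$$

Because of the gauge, a candidate may explain the record while being far from $y$. We therefore compare pairs of nodes. Put $R_{ij}=\langle u_{ij},u^w_{ij}\rangle$, and call $i\ne j$ **linked** if $|R_{ij}|>\epsilon$. Let $S(w)$ be the set of nodes with more than $\epsilon n$ links. This set depends on $y$ and $w$, but not on $N$.

**Lemma 3 (The Cost of Linking).** *Let $\pi$ be a measure on paths in the ball of radius $r$, of total mass at most $C_\epsilon$, such that*
$$\pi\{w:|\langle w,v\rangle|>\epsilon\}\le C_\epsilon/T\qquad\text{whenever }\|v\|\le1.\tag{5}$$
*Put $Z_S=\int_{S(w)=S}\mathcal L(w)\,d\pi^n(w)$. For large $n,T$ and all $y,S$,*
$$\pi^n\{S(w)=S\}\le T^{-|S|}e^{2\epsilon\Lambda}.\tag{6}$$
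*Moreover, whp, simultaneously for all $S$,*
$$\log Z_S\le\Lambda\big(F(E_S)+C\epsilon\big).\tag{7}$$

*Proof.* Fix $m$ with $(1-\epsilon)^m\le\epsilon$, and take $C_\epsilon\ge1$. Suppose $S(w)=S$, and draw $m$ nodes uniformly with replacement. A given node of $S$ is linked to none of them with probability at most $\epsilon$. So there are disjoint sets $S_0,S_1$, with $|S_0|\le m$ and $|S_1|\ge|S|-\epsilon n-m$, such that every node of $S_1$ is linked to a node of $S_0$.

There are at most $3^n$ choices of these sets. Fix them, and fix the paths indexed by $S_0$. Since $R_{ij}=\langle w_i,u_{ij}w_j\rangle$, condition (5) confines each $w_i$, $i\in S_1$, to a set of measure at most $mC_\epsilon/T$. Therefore
$$\pi^n\{S(w)=S\}\le(3mC_\epsilon)^n\,T^{-|S|+\epsilon n+m},$$
which gives (6).

By (1),
$$\mathbb E\Big[\frac{\mathcal L(w)}{\mathcal L_S(y)}\,\Big|\,y\Big]=\exp\Big(\frac Dn\sum_{\{i,j\}\not\subseteq S}R_{ij}\Big).\tag{8}$$
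Each $i\notin S(w)$ has $\sum_{j\ne i}|R_{ij}|\le2\epsilon n$. When $S=S(w)$, the right side of (8) is thus at most $e^{2\delta\epsilon\Lambda}$. Together with (6), this gives $\mathbb E[Z_S/\mathcal L_S(y)\mid y]\le T^{-|S|}e^{C\epsilon\Lambda}$. Apply Markov's inequality with an extra factor $e^n$, take a union bound over $S$, and use Lemma 2. ∎

Let $\Pi$ be the law of one trajectory. It satisfies (5) by Lemma 1 and Chebyshev's inequality. Write $Z=\int\mathcal L\,d\Pi^n=d\mathbb P/d\mathbb P_0$.

**Lemma 4 (Lower Bound on the Evidence).** *For each fixed $E$ and $\epsilon$, whp $\log Z\ge\Lambda(F(E)-C\epsilon)$.*

*Proof.* Define $Z'$ like $Z$, replacing $\Pi$ by the equal mixture of $\Pi$ and the zero path. Then $\mathbb E[Z'/Z]=\mathbb E_0Z'=1$, so $Z\ge e^{-n}Z'$ whp.

Changing $\phi$ by $c_\epsilon$ and $a$ by $c_\epsilon/T$ moves a trajectory by at most $\epsilon$ uniformly. The uniform $\epsilon$-ball around each trajectory thus has $\Pi$-mass at least $c_\epsilon/T$, after decreasing $c_\epsilon$. Let $S=\{i:a_i\in E\}$. Restrict $w_i$ to the ball around $y_i$ for $i\in S$, and to zero otherwise. By (4),
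$$Z'\ge2^{-n}(c_\epsilon/T)^{|S|}\mathcal L_S(y)\,e^{-C\epsilon\Lambda}.$$
Now use Lemma 2. The law of large numbers gives $F(E_S)\to F(E)$ in probability. ∎

### 5.3 Proof of Theorem 2

In the first three steps we use Lemma 3 with $\pi=\Pi$, so that $Z=\sum_SZ_S$.

**Detection above $\delta_-$.** Some $E$ has $F(E)>0$. By Lemma 4, $Z\to\infty$ in $\mathbb P$-probability. Since $\mathbb E_0Z=1$, the total variation distance tends to one.

**Indistinguishability below $\delta_-$.** Here $F(E)\le-(1-\delta/\delta_-)|E|$ for every $E$. Fix a small $\epsilon$. By (7), the sum of $Z_S$ over $|S|>\sqrt\epsilon\,n$ tends to zero in probability. Call the remaining sum $Z_{\rm small}$. By (8) with $S=\emptyset$,
$$\mathbb EZ_{\rm small}=\mathbb E\Big[\exp\Big(\frac Dn\sum_{i<j}R_{ij}\Big)\mathbf 1\{|S(w)|\le\sqrt\epsilon\,n\}\Big],\tag{9}$$
where $w$ is an independent copy of $y$. We show that this is at most $1+o(1)$.

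Put $\xi_i(t)=y_i(t)w_i(t)^\top$, viewed in the Hilbert space of matrix-valued paths with the time-averaged Frobenius inner product. The $\xi_i$ are independent, identically distributed and centred. They satisfy $\|\xi_i\|\le1$ and $\langle\xi_i,\xi_j\rangle=R_{ij}$. Their covariance operator $\Sigma$ has norm at most $\lambda$, by (3) and the identity $\langle\xi_i,v\rangle=\langle w_i,v^\top y_i\rangle$.

Let $\Xi_k=\sum_{i<k}\xi_i$ and $\beta=2\epsilon^{1/4}$. On the event in (9), for large $n$ and all $k$,
$$\|\Xi_k\|^2\le n+\sum_{i\ne j}|R_{ij}|\le n+(\sqrt\epsilon+2\epsilon)n^2\le\beta^2n^2.$$
Hence (9) is at most $\mathbb Ee^{\sum_k\Delta_k}$, where
$$\Delta_k=\frac Dn\langle\xi_k,\Xi_k\rangle\,\mathbf 1\{\|\Xi_k\|\le\beta n\}.$$
These are martingale differences bounded by $\beta D$. Set
$$\zeta=2D^2e^{2\beta D},\qquad V_k=\frac{\zeta}{n^2}\|\Sigma^{1/2}\Xi_k\|^2.$$
The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives $\mathbb E[e^{2\Delta_k}\mid\xi_1,\dots,\xi_{k-1}]\le e^{V_k}$. By Cauchy–Schwarz and Jensen,
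$$\mathbb Ee^{\sum\Delta_k}\le\big(\mathbb Ee^{\sum(2\Delta_k-V_k)}\big)^{1/2}\big(\mathbb Ee^{\sum V_k}\big)^{1/2}\le\max_k\big(\mathbb Ee^{nV_k}\big)^{1/2}.$$

A sum of at most $n$ independent centred Hilbert-space vectors, each of norm at most $\sqrt\lambda$, has norm above $x$ with probability at most $2e^{-x^2/(2n\lambda)}$ (Pinelis, 1994, Theorem 3.5). Applied to the $\Sigma^{1/2}\xi_i$, this gives
$$\Pr(nV_k>s)\le2e^{-s/(2\zeta\lambda)}.$$
Choose $\epsilon$ so small that $2\beta\delta<1$. Then $\zeta\lambda\le CD^2T^{2\beta\delta-1}\to0$, and $\max_k\mathbb Ee^{nV_k}\to1$. This proves the bound on (9).

It follows that $\mathbb E\min(Z,3)\le1+o(1)$. Also $\mathbb E[1/Z]=1$. The function $\min(z,3)+1/z-2$ is nonnegative, and is bounded away from zero outside each neighbourhood of $1$. Hence $Z\to1$ in probability. The total variation distance, which equals $\mathbb E(1-1/Z)_+$, tends to zero.

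**No recovery below $\delta_+$.** Some $E$ has $F(E)>F([0,1])$. Draw $w$ from the posterior given $N$. Given $(y,N)$, the probability that $S(w)=S$ is $Z_S/Z$. If $|S|\ge(1-\epsilon)n$, then $F(E_S)\le F([0,1])+\epsilon$. For small $\epsilon$, Lemmas 3 and 4 therefore show that $|S(w)|<(1-\epsilon)n$ whp.

Suppose $\hat u$ were consistent. The pairs $(w,N)$ and $(y,N)$ have the same law, so $\operatorname{err}(u^w,u)\to0$ in probability. Now
$$R_{ij}\ge\|u_{ij}\|^2-\|u^w_{ij}-u_{ij}\|,$$
and $\|u_{ij}\|^2$ is at least the time average of $\chi(u_{ij})$, which tends to $\iota(a_i,a_j)$. For $\epsilon<\min\iota/2$, all but $o_p(n^2)$ pairs would be linked. Then $|S(w)|=n-o_p(n)$, a contradiction.

**Recovery above $\delta_+$.** Consider all paths $\gamma(\phi+\omega t)$ with $|\omega|\le L$ and with $\gamma$ an $L$-Lipschitz loop of mean zero in the ball of radius $r$. Let $\mathcal W$ be a maximal set of these at mutual uniform distances above $\epsilon$. Our estimator is $u^{\hat w}$, where $\hat w$ maximizes $\mathcal L$ over $\mathcal W^n$.

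We first check Lemma 3 for $\pi=T^{-1}\times$ counting measure on $\mathcal W$. Let $\pi_0$ choose, independently and uniformly, a loop from a finite $\epsilon/4$-net of these loops, a phase, and a frequency in $[-L,L]$. The uniform $\epsilon/2$-balls around elements of $\mathcal W$ are disjoint, and each has $\pi_0$-mass at least $c_\epsilon/T$. Thus $\pi$ has mass at most $1/c_\epsilon$. For $\|v\|\le1$, Lemma 1 gives
$$\pi\{|\langle w,v\rangle|>\epsilon\}\le c_\epsilon^{-1}\,\pi_0\{|\langle w,v\rangle|>\epsilon/2\}\le C_\epsilon/T.$$

By (4), whp
$$\mathcal L(\hat w)\ge\mathcal L(y)\,e^{-C\epsilon\Lambda}.\tag{10}$$
Put $\hat S=S(\hat w)$. Since $T^{-n}\mathcal L(\hat w)\le Z_{\hat S}$, Lemma 2 and (7) give $F([0,1])-F(E_{\hat S})\le C\epsilon$. The definition of $\delta_+$ gives
$$F([0,1])-F(E)\ge(\delta/\delta_+-1)(1-|E|).$$
So whp $\hat w$ belongs to $\{w\in\mathcal W^n:|S(w)|\ge(1-C\epsilon)n\}$. This set is determined by $y$. By (6), it has at most $e^{C\epsilon\Lambda}$ elements. For each of them, (1) yields
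$$\mathbb E\Big[\sqrt{\mathcal L(w)/\mathcal L(y)}\,\Big|\,y\Big]=\exp\Big(-\frac12\int\big(\sqrt{1+u^w}-\sqrt{1+u}\big)^2d\nu\Big)\le e^{-(n-1)D\operatorname{err}(u^w,u)/32}.$$
By Markov's inequality and a union bound, whp no element with error above a large multiple of $\epsilon$ satisfies (10). Hence $\operatorname{err}(u^{\hat w},u)\le C\epsilon$ whp. Letting $\epsilon\to0$ slowly gives recovery.

**Equality of the thresholds.** Let $s=|E|$. If $\max\iota\le2\min\iota$, then
$$(1-s)I(E)\le2s^2(1-s)\min\iota\le s(1-s^2)\min\iota\le s\,(I-I(E)).$$
Thus $I(E)\le sI$, which gives $\delta_-\ge2/I\ge\delta_+$. ∎

## 6 The Constructive Problem: Computational Limits

The estimator of Theorem 2 searches over about $T^n$ candidates. We now show, in two complementary regimes, that efficient methods cannot match it.

### 6.1 Low-degree polynomials

A **polynomial of degree at most $k$** in the record is a statistic
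$$g(N)=\sum_{l=0}^k\int\psi_l\,dN^{(l)}.$$
Here $N^{(l)}$ counts ordered tuples of $l$ distinct contacts, and the $\psi_l$ are bounded symmetric functions. This class contains all weighted counts of temporal motifs with at most $k$ contacts. The kernels may depend on the flows under consideration.

**Theorem 3 (Low-Degree Barrier).** *Consider flows whose trajectories satisfy (3).*

1. *Suppose two such flows, with laws $\mathbb P$ and $\mathbb P'$, have the same covariance function. If $k^3D=o(\min\{T,\sqrt n\})$, then, uniformly over polynomials of degree at most $k$,*
$$|\mathbb E'g-\mathbb Eg|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P}g}.$$
2. *If $k^3D\le\min\{T,n\}/C$ and every $\hat u_{ij}(t)$ is a polynomial of degree at most $k$, then*
$$\mathbb E\operatorname{err}(\hat u,u)\ge\mathbb E\operatorname{err}(0,u)-1/n.$$

Part 1 applies to $f_1$ and $f_2$. In part 2, the error of the trivial estimator is the constant $\|G\|_F^2$.

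For a finite tuple $A$ of points of $\mathcal X$, put $M(A)=\mathbb E\prod_{e\in A}u(e)$. Define convolution by $(\alpha*\alpha')(A)=\sum_{B\subseteq A}\alpha(B)\alpha'(A\setminus B)$. Since $M(\emptyset)=1$, it has a convolution inverse.

Let $\mathbb E^\star$ mean $\mathbb E'$ in part 1. In part 2, let it mean $\mathbb E[u(e_0)\,\cdot\,]$, where $e_0=(\{1,2\},t_0)$. Put
$$M^\star(A)=\mathbb E^\star\prod_{e\in A}u(e),\qquad\kappa=M^\star*M^{-1}.$$
The next lemma is the Poisson version of the bounds of Schramm and Wein (2022) and Rush et al. (2023).

**Lemma 5 (Polynomial Duality).** *With $b=1-r^2$, every polynomial of degree at most $k$ satisfies*
$$|\mathbb E^\star g-\kappa(\emptyset)\mathbb Eg|^2\le\operatorname{Var}(g)\sum_{m=1}^k\frac{b^{-m}}{m!}\int\kappa^2\,d\nu^m.\tag{11}$$

*Proof.* Let $\nabla_eg$ be the change in $g$ when the contact $e$ is added. Put $g_m(e_1,\dots,e_m)=\mathbb E\nabla_{e_1}\cdots\nabla_{e_m}g$. The $\nu^l$-density of $\mathbb EN^{(l)}$ is $M*1$, where $1$ is the constant function. For $g=\int\psi\,dN^{(l)}$ and $m\le l$, we therefore have
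$$g_m(A)=\frac{l!}{(l-m)!}\int\psi(A,B)\,(M*1)(B)\,d\nu^{l-m}(B),$$
and $g_m=0$ for $m>l$. Since $M^\star*1=\kappa*(M*1)$, it follows that
$$\mathbb E^\star g=\sum_{m=0}^k\frac1{m!}\int\kappa\,g_m\,d\nu^m.$$
By linearity this holds for every polynomial of degree at most $k$.

Because $1+u\ge b$, we can write $N=N_0+N_1$, with $N_0$ Poisson of intensity $b\nu$ and independent of $N_1$. The expected iterated differences of $\mathbb E[g\mid N_0]$ are again the $g_m$. The Poisson Fock space identity (Last and Penrose, 2011, Theorem 1.1) gives the equality in
$$\operatorname{Var}g\ge\operatorname{Var}\mathbb E[g\mid N_0]=\sum_{m\ge1}\frac{b^m}{m!}\int g_m^2\,d\nu^m.$$
Cauchy–Schwarz finishes the proof. ∎

View a tuple as a multigraph whose edges carry times. Its **rank** is its number of vertices minus its number of components. We may assume $\lambda\le1$, since $\|y\|\le1$.

**Lemma 6 (Temporal Moments).** *For a fixed multigraph, the mean of $M^2$ over independent uniform edge times is at most $\lambda^{\mathrm{rank}}$.*

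*Proof.* By independence, $M$ is the contraction along the edges of the tensors $\Theta_i=\mathbb E\bigotimes_{e\ni i}y_i(t_e)$. Repeated Cauchy–Schwarz gives $M^2\le\prod_i\|\Theta_i\|_F^2$, and each factor is at most one.

By duality, (3) implies $\|\mathbb E[\vartheta\,y_i(\cdot)]\|^2\le\lambda\,\mathbb E\vartheta^2$ for any scalar random variable $\vartheta$. Fix an edge $e\ni i$, and apply this to each coordinate $\vartheta$ of the tensor product over the other edges at $i$. Summing shows that the mean of $\|\Theta_i\|_F^2$ over $t_e$ is at most $\lambda$, whatever the other times.

Choose a rooted spanning forest and bound the root factors by one. Process the remaining vertices in order of increasing depth, averaging over the time of the edge to the parent. The parent's factor has already been removed, so only the current factor depends on this time. Each vertex other than a root contributes $\lambda$. ∎

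*Proof of Theorem 3.* For a tuple with $m$ edges, expanding $M^{-1}$ gives
$$\kappa(A)=\sum(-1)^lM^\star(B_0)M(B_1)\cdots M(B_l).$$
The sum runs over ordered partitions of $A$ in which only $B_0$ may be empty. There are at most $(m+1)^m$ of them. Different blocks use different times, and rank is subadditive. By Lemma 6, the time average of $\kappa^2$ is at most
$$(m+1)^{2m}\lambda^{\mathrm{rank}}.\tag{12}$$
In part 2, the graph here includes $e_0$ and the average includes $t_0$.

(1) Both $M$ and $M^\star$ factor over vertex-disjoint graphs, so $\kappa$ does too. Both moments vanish on graphs with a leaf. On a cycle, including a double edge, both equal the trace of the same product of covariance matrices. They thus agree on every subgraph of a component with at most one cycle, and $\kappa$ vanishes on such a component.

A contributing graph with $v$ vertices and $j$ components therefore has $m\ge v+j$. There are at most $n^vv^{2m}$ edge sequences on $v\le2m$ vertices, and each pair of nodes has $\nu$-mass $D/n$. With $\theta=\max\{D\lambda,D/\sqrt n\}$,
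$$n^v(D/n)^m\lambda^{v-j}=(D\lambda)^{v-j}(D^2/n)^j(D/n)^{m-v-j}\le\theta^m.$$
Using (12) and summing over $v,j$, the $m$th term of the sum in (11) is at most $(Cm^3\theta)^m$. The sum is $o(1)$, and $\kappa(\emptyset)=1$.

(2) Now $\kappa(\emptyset)=0$. Factorization gives $\kappa(A)=0$ when $A\cup\{e_0\}$ is disconnected. If it is a tree, every $M^\star(B_0)$ vanishes. So a contributing graph is connected, with $v\le m+1$ vertices, two of them prescribed. With $\theta=\max\{D\lambda,D/n\}$,
$$n^{v-2}(D/n)^m\lambda^{v-1}=n^{-1}(D\lambda)^{v-1}(D/n)^{m-v+1}\le\theta^m/n.$$
Call the sum in (11) $s(t_0)$. Its time average is at most $n^{-1}\sum_{m=1}^k(Cm^3\theta)^m\le1/n$. By Lemma 5,
$$\mathbb E\big(g-u(e_0)\big)^2\ge\mathbb Eu(e_0)^2-s(t_0).$$
Average over times and pairs. ∎

*Remark.* Part 1 uses only the traces of covariance matrices around cycles. These traces are invariant under time-dependent changes of gauge.

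### 6.2 All polynomial-time algorithms

The list of contacts has length of order $nD\log(nT)$, which may be far smaller than $T$. We next consider algorithms whose running time is polynomial in this length.

**The LWE hypothesis.** Let $q$ be the least prime above $\ell^\beta$. Let the coordinates of a secret $\mathbf s\in\mathbb Z^\ell$, and the errors $e$, be independent discrete Gaussians of width $\ell$. An LWE sample is $(\mathbf c,\ \mathbf c^\top\mathbf s+e\bmod q)$, with $\mathbf c$ uniform on $\mathbb Z_q^\ell$. The hypothesis states that, for every fixed $\beta\ge3$, no randomized polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with non-negligible advantage. It holds if the lattice problem GapSVP is hard for quantum algorithms at every polynomial approximation factor (Regev, 2009; Applebaum et al., 2009).

Let $\mathbb P_{\rm static}$ be the law of the record when each node stays at its orbit average $\bar\gamma_{a_i}$. For centred flows it equals $\mathbb P_0$.

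**Theorem 4 (Motion Is Computationally Invisible).** *Assume the LWE hypothesis. Fix any twist flow for which $\gamma$ and $\omega$ are computable in time polynomial in the number of bits of precision. Let $T=2^{\ell^2}$, and let $n,D$ be efficiently computable integers bounded by a polynomial in $\ell$. Report times to polynomially many bits. Then no polynomial-time algorithm distinguishes $\mathbb P$ from $\mathbb P_{\rm static}$ with non-negligible advantage.*

*Proof.* Let $\mathbb H_i$ be the law in which nodes $1,\dots,i$ move and the others are static. Then $\mathbb H_0=\mathbb P_{\rm static}$ and $\mathbb H_n=\mathbb P$. We use samples $(\mathbf c,z)$ with $z\in\mathbb Z_q^p$, formed from $p$ independent secrets. Replacing one coordinate of $z$ at a time shows that these too are indistinguishable from uniform.

Choose $i$ uniformly and draw all $(a_j,\phi_j)$. Generate the contacts not involving $i$ as under $\mathbb H_i$, by thinning a Poisson process of intensity $2\nu$. A static node can be simulated by using a fresh uniform angle at each candidate contact.

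For each $j\neq i$, draw a Poisson$(2D/n)$ number of candidates. Give each a fresh sample $(\mathbf c,z)$, with digits $0\le c_m<q$, and the time
$$t=T\Big(\sum_{m=1}^\ell c_mq^{-m}+q^{-\ell}U\Big),\qquad U\text{ uniform on }[0,1).$$
This time is uniform on $[0,T)$. Keep the candidate with probability
$$\tfrac12\Big(1+\gamma_{a_i}\big(\phi_i+\omega(a_i)t+2\pi z/q\big)^\top y_j(t)\Big),$$
where $y_j$ is the moving or static path of node $j$.

If $z$ is uniform, the average over $z$ of the first vector is within $C/q$ of $\bar\gamma_{a_i}$. The output is then within $CD/q$ of $\mathbb H_{i-1}$ in total variation.

Suppose instead that the samples are LWE samples. Except with negligible probability, all secret coordinates and errors are at most $\ell^2$ in absolute value. Let $s_m\in\mathbb Z^p$ collect the $m$th coordinates of the secrets. Since $q^{m-1}t/T=c_m/q+O(1/q)$ modulo $1$,
$$\frac{2\pi z}q=\sigma t+O(\ell^3/q)\pmod{2\pi},\qquad\sigma=\frac{2\pi}T\sum_ms_mq^{m-1}.$$
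Up to total variation $CD\ell^3/q$, node $i$ thus follows $\gamma_{a_i}(\phi_i+(\omega(a_i)+\sigma)t)$. Also $|\sigma|\le C\ell^2q^\ell/T\le2^{-\ell^2/2}$ for large $\ell$.

Condition on $\sigma$. Unless $a_i$ is within $C|\sigma|$ of a box boundary, its box contains a point $a'$ with $\omega(a')=\omega(a_i)+\sigma$ and $|a'-a_i|\le C|\sigma|$. The map $a_i\mapsto a'$ is injective, with Jacobian $1+O(|\sigma|)$. The law of $a'$ is therefore within $C|\sigma|$ of uniform. Replacing $\gamma_{a_i}$ by $\gamma_{a'}$ costs at most $CD|\sigma|$ more. So the output is within $CD\ell^3/q$ of $\mathbb H_i$, up to negligible terms. Arithmetic with polynomially many bits adds only negligible error.

Averaging over $i$, a distinguisher with advantage $\eta$ gives LWE advantage at least $\eta/n-CD\ell^3/q$, up to negligible terms. If $\eta$ is an inverse polynomial for infinitely many $\ell$, a large enough $\beta$ contradicts the hypothesis. ∎

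With $D=\ell^3$, each of $f_1$ and $f_2$ can be learned by Theorem 2 and Proposition 1. Yet both records are computationally indistinguishable from $\mathbb P_0$, and hence from each other. Under the hypothesis, no polynomial-time algorithm learns both.

## 7 Discussion and conclusion

Dalla Riva (2026) argued that dynamical consistency is a stronger requirement than smoothness. Our results measure the difference. For centred twist flows, the differential equation makes recovery possible from a constant times $\log T$ contacts per node. When $n$ is polynomial in $T$ and at least $T^2$, low-degree methods lose almost all of this gain. The examples are horizontal and uniformly well conditioned, so the loss is caused neither by a failure of identifiability nor by a small spectral gap.

The results have limits. Nodes move independently in a common stationary flow, so the interacting polynomial and Laplacian families are not covered. Theorem 3 concerns a restricted class of statistics. Theorem 4 covers all efficient algorithms, but needs a hardness assumption and very long horizons. Three problems seem worth pursuing.

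1. *Several frequencies.* Find the sharp thresholds for $p>1$ and for nonzero orbit averages.
2. *Interaction.* Extend the entropy law to nodes that influence one another over long times.
3. *Polynomial horizons.* Derive the barrier of Theorem 3, for all efficient algorithms, from a standard hardness assumption.

## Appendix A: Deferred Proofs

**Proof of Proposition 1.** Draw $t$ uniformly from $[0,T-1]$ and put $\tau=\eta^{1/4}$. Let $Y$ and $V$ have rows $y_i(t)^\top$ and $f(y_i(t))^\top$. Then $U=YY^\top$ has derivative $\dot U=VY^\top+YV^\top$, whose entries are Lipschitz in time. Form $\hat U$ from $\hat u$, with zero diagonal, and put $W=(\hat U(t+\tau)-\hat U(t))/\tau$. We have
$$\mathbb E\|\hat U(t)-U\|_F^2\le Cn^2\eta,\qquad\mathbb E\|W-\dot U\|_F^2\le Cn^2(\eta/\tau^2+\tau^2)\le Cn^2\sqrt\eta.$$

Let $\hat Y\hat Y^\top$ be a best positive semidefinite approximation to $\hat U(t)$ of rank at most $d$. Its distance from $U$ is at most twice that of $\hat U(t)$. By Tu et al. (2016, Lemma 5.4), some $Q\in O(d)$ satisfies
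$$\|\hat Y-YQ\|_F^2\le\frac{\|\hat Y\hat Y^\top-YY^\top\|_F^2}{2(\sqrt2-1)\,\sigma_d(Y)^2}.$$
By Chebyshev's and Markov's inequalities, both $\sigma_d(Y)^2$ and $\sigma_d(\hat Y)^2$ are at least $n/C$, outside an event of probability $C\eta$. Our final estimator is bounded, so this event costs $C\eta$. All expectations below are restricted to its complement.

Define the linear map $\mathcal A(B)=(B\hat Y^\top+\hat YB^\top,\ \hat Y^\top B-B^\top\hat Y)$. Expanding squares gives
$$\|\mathcal A(B)\|_F^2=2\|B\hat Y^\top\|_F^2+2\|\hat Y^\top B\|_F^2\ge2\sigma_d(\hat Y)^2\|B\|_F^2.$$
Let $\hat V$ minimize $\|\mathcal A(B)-(W,0)\|_F^2$. Horizontality gives $\mathbb E\|Y^\top V-V^\top Y\|_F^2\le Cn$, so the expected objective at $VQ$ is at most $Cn^2\sqrt\eta$. Hence $\mathbb E\|\hat V-VQ\|_F^2\le Cn\sqrt\eta$.

Finally, fit $\hat f$ to the rows of $(\hat Y,\hat V)$ by least squares, over maps whose coordinates are $L$-Lipschitz and bounded by $L$. This is a convex quadratic program followed by Lipschitz extension. The class contains $z\mapsto Q^\top f(Qz)$, so
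$$\frac1n\sum_i\big|Q\hat f(Q^\top y_i(t))-f(y_i(t))\big|^2\le\frac Cn\big(\|\hat V-VQ\|_F^2+\|\hat Y-YQ\|_F^2\big).$$
The $y_i(t)$ are independent with law $\mu$. The uniform law of large numbers for bounded Lipschitz functions replaces the left side by its integral, with expected error $o(1)$. ∎

**Proof of Proposition 2.** Cut $[0,T]$ into equal windows of length $\tau\asymp(T\log n/D)^{1/2}$. Put $\Delta=D\tau/T$, so that $\log n/\Delta\asymp\tau\to0$. Let $A$ be the matrix of contact counts in one window. Matrix Bernstein (Tropp, 2015), applied to the Bernoulli snapshots before passing to the limit, gives
$$\mathbb E\|A-\mathbb E[A\mid y]\|_{\rm op}\le C\big(\sqrt{\Delta\log n}+\log n\big).$$
For each $t$ in the window, the conditional mean of $(n/\Delta)A-\mathbf 1\mathbf 1^\top$ is within $C(n\tau+1)$ of $U(t)$ in operator norm. Take the best rank-$d$ approximation of $(n/\Delta)A-\mathbf 1\mathbf 1^\top$. Its Frobenius error is at most $2\sqrt{2d}$ times the operator error before truncation. The expected root mean square error per entry is therefore $O(\sqrt\tau+1/n)$. Clip the entries to $[-1,1]$ and average over time. ∎
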